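# The Pareto Regret Frontier for Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner may want a much smaller regret with respect to some actions than to others. Such favouritism is almost free with full information and expensive with bandit feedback. I determine its price in every finite partial monitoring game. A one-round inequality decides whether regret budgets for $m$ comparators can be respected throughout $n$ rounds, up to a factor $O(m^4\log^2(mn))$ that does not depend on the game. The lower bound uses only stochastic environments, while the upper bound holds against adaptive adversaries. Under a regularity condition there are just three laws: a budget of $B$ for one comparator forces a regret of order $\sqrt n$, $n/B$ or $n/\sqrt B$ for a neighbouring one. Without that condition infinitely many laws occur. The same theorem gives the optimal rate for approaching any polytope under partial monitoring.

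## 1 Introduction

In partial monitoring the learner chooses an action, suffers a loss, and observes a signal that need not reveal the loss. The framework contains prediction with expert advice, bandits, feedback graphs and dynamic pricing. Performance is usually summarised by one number, the regret with respect to the best action. A learner that is replacing a trusted system needs more than this. It needs to know how small the regret with respect to that system can be made, and what must be given up elsewhere.

With full information very little must be given up. The regret to one expert, or to a fixed mixture, can be constant while all other regrets stay near $\sqrt n$ (Hutter and Poland, 2005; Even-Dar et al., 2008), and Koolen (2013) found the exact frontier for two experts. Lattimore (2015) showed that bandits behave very differently. A regret of $B$ for one of $K$ arms forces a regret of order $nK/B$ for another, and he characterised the whole stochastic frontier up to constants. Later work studied baselines that must be respected at all times (Wu et al., 2016), nested policy classes (Marinov and Zimmert, 2021) and fully mixed baselines (Müller et al., 2025). Each result concerns a particular kind of feedback. They do not say which property of the feedback sets the price, or which other prices are possible.

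For general feedback the minimax regret is well understood. In a finite game it has order $0$, $n^{1/2}$, $n^{2/3}$ or $n$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019a; see Kirschner et al., 2023, for the linear setting). Its exponent is determined by a version of the information ratio (Russo and Van Roy, 2014; Lattimore and György, 2021; Lattimore, 2022). The decision-estimation coefficient plays a similar role when losses are observed (Foster et al., 2021, 2022). These results locate one point of the frontier. The main contribution here is to locate all of it.

A game has $K$ actions, $d$ outcomes and finitely many signals. Action $a$ and outcome $x$ determine a loss $L(a,x)\in[0,1]$ and a signal distribution $P_{a,x}$. Both are extended linearly to distributions $p\in\Delta_K$ and $q\in\Delta_d$. In round $t$ the strategy $\pi$ chooses $p_t\in\Delta_K$ as a function of past actions and signals. The adversary, who knows $\pi$ and the past, chooses $q_t\in\Delta_d$. The learner then draws $A_t\sim p_t$ and observes $\sigma_t\sim P_{A_t,q_t}$. The adversary is *stochastic* if $q_t$ equals a fixed $q$.

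Fix $m\ge2$ comparators $u_1,\dots,u_m\in\Delta_K$, for example the pure actions. Let
$$
r_i(p,q)=L(p,q)-L(u_i,q),\qquad \mathrm{Reg}_i(t)=\sum_{s=1}^t r_i(p_s,q_s).
$$
The worst-case regret with respect to comparator $i$ is
$$
R_i^\pi=\sup_{\text{adversary}}\ \mathbb E\max_{0\le t\le n}\mathrm{Reg}_i(t). \tag{1}
$$

Let $\mathbf q=(q^1,\dots,q^m)$ be a tuple containing one outcome distribution for each comparator. Writing $H^2$ for the squared Hellinger distance, define
$$
I_{\mathbf q}(p)=\sum_a p(a)\max_{i,j}H^2\big(P_{a,q^i},P_{a,q^j}\big)
$$
and
$$
\mathcal B=\Big\{B\in[0,\infty)^m:\ \forall\mathbf q\ \ \exists p\ \ \forall i,\quad r_i(p,q^i)\le B_i\Big(\frac1n+I_{\mathbf q}(p)\Big)\Big\}. \tag{2}
$$

> **Theorem.** Let $c_1=32m^2$ and $c_2=256m^2\log(n+9)\log(mn(n+2))$. In every finite game:
>
> **Lower bound:** every strategy $\pi$ satisfies $c_1R^\pi\in\mathcal B$, even if the supremum in (1) is restricted to stochastic adversaries.
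>
> **Upper bound:** for every $B\in\mathcal B$ with $\min_iB_i\ge1$ there is a strategy with $R_i^\pi\le c_2B_i$ for all $i$.

There is no assumption of observability or non-degeneracy. The factors do not depend on the numbers of actions, outcomes or signals, and the budgets may be far below $\sqrt n$. It follows that the stochastic and adversarial frontiers of every game agree up to these factors.

Lattimore (2015) works with the smaller quantity
$$
\bar R_i^\pi=\sup_q\mathbb E_q\,\mathrm{Reg}_i(n).
$$
The upper bound applies to it immediately. In Section 3 I solve (2) explicitly for a large class of regular games, and show that for these the frontiers of $R$ and $\bar R$ coincide. I also show that they cannot coincide in all games.

The information ratio averages information under a posterior, so evidence against an unlikely comparator counts for little. In (2) every comparator is credited with all the information, including information that only separates two of the others. This makes the lower bound short and moves the difficulty to the algorithm.

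## 2 Preliminaries

The affinity of two distributions is $\sum_\sigma\sqrt{P(\sigma)Q(\sigma)}$, and $H^2(P,Q)$ is one minus the affinity. I use the standard inequalities
$$
\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2\le2H^2(P,Q),\qquad |P(E)-Q(E)|^2\le2H^2(P,Q), \tag{3}
$$
which hold for every event $E$. Inequalities between vectors are coordinatewise. The subscript of $I_{\mathbf q}$ is dropped when the tuple is clear. The letters $c$ and $C$, without subscripts, denote positive constants that depend only on the game and the comparators.

The set $\mathcal B$ is closed upwards. Both sides of the inequality in (2) are affine in $p$. By the minimax theorem, $B\in\mathcal B$ if and only if for every tuple $\mathbf q$ and every $w\in\Delta_m$ there is a $p$ with
$$
\sum_iw_ir_i(p,q^i)\le\langle w,B\rangle\Big(\frac1n+I(p)\Big). \tag{4}
$$

## 3 Understanding the Frontier

Consider first a two-armed Bernoulli bandit with $B_1\ge1$. Let the mean losses be $(\frac12,\frac12+\varepsilon)$ under $q^1$ and $(\frac12,\frac12-\varepsilon)$ under $q^2$. With $\alpha=p(2)$, condition (2) requires
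$$
\alpha\varepsilon\le B_1\big(1/n+4\alpha\varepsilon^2\big),\qquad(1-\alpha)\varepsilon\le B_2\big(1/n+4\alpha\varepsilon^2\big).
$$
For $\varepsilon=1/(8B_1)$ the first inequality gives $4\alpha\varepsilon^2\le1/n$. Adding the two then gives $B_1(B_1+B_2)\ge n/16$, which is Lattimore's law. With full information $I(p)$ no longer carries the factor $\alpha$, and this obstruction disappears.

### Three laws

Write $\ell_i(q)=L(u_i,q)$. The *cell* of comparator $i$ is
$$
\mathcal C_i=\{q:\ell_i(q)=\min_aL(a,q)\}.
$$
Let $N_{ij}$ be the set of actions that are optimal everywhere on $\mathcal C_i\cap\mathcal C_j$. Thus $N_{ii}\subseteq N_{ij}$, and $N_{ij}$ contains all actions when the cells are disjoint. The difference $\ell_i-\ell_j$ is *estimable from* a set of actions $E$ if it is a linear combination of a constant and the functions $q\mapsto P_{a,q}(\sigma)$ with $a\in E$.

Call the game and its comparators *regular* if the following hold for all $i\ne j$.

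1. The difference $\ell_i-\ell_j$ is not identically zero and is estimable from the set of all actions.
2. The set $\mathcal C_i\cap\mathcal C_j$ is empty or contains a distribution of full support.

The first condition excludes duplicates and asks for global observability. The second says that cells do not touch only on the boundary of the simplex. Each ordered pair $(i,j)$ whose cells meet has one of three types.

| Type of $(i,j)$ | $\ell_i-\ell_j$ is estimable | Law |
|---|---|---|
| expert | from $N_{ii}$ | $B_j\ge\sqrt n$ |
| bandit | from $N_{ij}$, but not from $N_{ii}$ | $B_j\ge n/B_i$ |
| costly | not from $N_{ij}$ | $B_j\ge n/\sqrt{B_i}$ |

**Theorem 1.** *Suppose the game is regular, and label the comparators so that $1\le B_1\le\dots\le B_m\le n$.*

1. *If every pair $i<j$ whose cells meet obeys its law, then $CB\in\mathcal B$.*
2. *If some strategy satisfies $\bar R^\pi\le B$, then every such pair obeys its law up to a constant factor.*

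The proof is in Appendix A. Together with the main theorem, it shows that these pairwise laws describe the frontiers of both $R$ and $\bar R$ up to a factor $O(\log^2n)$. Comparators with disjoint cells impose no constraint on each other.

So favouritism is cheap exactly when the learner can check on a rival using only actions that are free whenever the favourite is optimal. For example, take Bernoulli losses and a feedback graph in which every loss is observed by some action. A pair of pure actions $(i,j)$ has expert type if $i$ observes both losses. Failing that, it has bandit type if $i$ and $j$ together observe both, and otherwise it is costly. In a bandit, a favourite that mixes over all arms has expert type against every rival, in agreement with Müller et al. (2025).

### Infinitely many laws

Since there are only four minimax rates, one might expect the table to be complete for all games. It is not.

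**Theorem 2.** *For every integer $k\ge2$ there is a finite game, with two pure comparators and an action that reveals the outcome, such that for $2\le B_1\le n^{1/(2k)}$:*

1. *$C\cdot(B_1,\ n/B_1^k)\in\mathcal B$.*
2. *Every strategy with $\bar R_1^\pi\le B_1$ has $\bar R_2^\pi\ge cn/B_1^k-B_1$.*

The proof is in Appendix B. In these games the price of favouritism is $n/B_1^k$ up to logarithmic factors, so no finite list of laws can replace (2).

### Assumptions

Definition (1) does not let a lucky run cancel an unlucky one. Some restriction of this kind is needed in the main theorem, as the following example shows. I omit the rescaling of its losses to $[0,1]$.

The outcomes are $(x,y)\in\{\pm1\}^2$. Four actions give no information and have losses
$$
y,\qquad -y,\qquad 1-x-y,\qquad 1+x+y.
$$
The last two are the comparators. A fifth action has loss $3$ and reveals $x$. Consider the strategy that observes $x_1$ in the first round and then always plays the action with loss $-x_1y$. In a stochastic environment with means $\bar x,\bar y$, its expected regrets in each later round are
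$$
-(1-\bar x)(1-\bar y)\le0\qquad\text{and}\qquad-(1+\bar x)(1+\bar y)\le0.
$$
Hence $\bar R$ is bounded. This is no protection, because for $\bar x=0$ and $\bar y=1$ the regret is linear with probability $1/2$.

The set $\mathcal B$ detects the difficulty. Let $q^1,q^2$ have means $(\varepsilon,1)$ and $(-\varepsilon,-1)$, and let $\alpha$ be the probability of the fifth action. Adding the two inequalities in (2) gives
$$
2\varepsilon+6\alpha\le(B_1+B_2)(1/n+\alpha\varepsilon^2).
$$
Taking $\varepsilon=n^{-1/3}$ shows that $B_1+B_2\ge2n^{2/3}$.

As in the experts literature, the learner is charged the loss of its distribution $p_t$. Charging the sampled action instead adds a martingale with bounded increments. This leaves $\bar R$ unchanged and changes $R$ by $O(\sqrt n)$.

## 4 Lower Bounds

**Theorem 3.** *Every strategy satisfies $32m^2R^\pi\in\mathcal B$, even if $R^\pi$ is defined using only stochastic adversaries.*

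*Proof.* Let $B=32m^2R^\pi$ and suppose that $B\notin\mathcal B$. Then there is a tuple $\mathbf q$ such that every $p$ violates the inequality in (2) for some $i$. Set $\varepsilon=1/(8m)$ and
$$
\tau=\min\Big\{t:\sum_{s=1}^t\big(1/n+I(p_s)\big)\ge\varepsilon\Big\}\le n.
$$
Apply the violation to the average of $p_1,\dots,p_\tau$. It shows that on every history at least one of the events
$$
E_i=\Big\{\sum_{t=1}^\tau r_i(p_t,q^i)>\varepsilon B_i\Big\}
$$
occurs.

Let $X_t=(A_t,\sigma_t)$ for $t<\tau$, and let $X_t$ be blank otherwise. The sequence $X_1,\dots,X_n$ determines $\tau$ and $p_1,\dots,p_\tau$, and hence each $E_i$. Let $\mathbb P_i$ be its law in the stochastic environment $q^i$. Choose $i$ with $\mathbb P_1(E_i)\ge1/m$.

Put $\iota_t=I(p_t)\mathbf 1\{t<\tau\}$. This is a function of $X_1,\dots,X_{t-1}$, and $\sum_t\iota_t\le\varepsilon$. Given these variables, the laws of $X_t$ under $\mathbb P_1$ and $\mathbb P_i$ have affinity at least $1-\iota_t$. By backward induction, the conditional laws of $(X_t,\dots,X_n)$ have affinity at least
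$$
1-\varepsilon+\sum_{s<t}\iota_s.
$$
The induction step is the inequality $(1-\iota_t)z\ge z-\iota_t$ for $z\le1$. Taking $t=1$ gives $H^2(\mathbb P_1,\mathbb P_i)\le\varepsilon$. By (3),
$$
\sqrt{\mathbb P_i(E_i)}\ge\frac1{\sqrt m}-\sqrt{2\varepsilon}=\frac1{2\sqrt m}.
$$
In environment $q^i$ the maximum in (1) is nonnegative, and it exceeds $\varepsilon B_i$ on $E_i$. Therefore $R_i^\pi>\varepsilon B_i/(4m)=R_i^\pi$, a contradiction. ∎

## 5 Upper Bounds

Condition (2) supplies a good distribution when the tuple is known. Against an adversary there is no fixed tuple to learn, and the total information is not obviously bounded. The algorithm therefore replaces information by a system of accounts.

A *score* is a function $g$ from action-signal pairs to $[-\frac14,\frac14]^m$ with $\sum_ig_i(a,\sigma)\le0$ everywhere. Its discounted mean for comparator $i$ is
$$
D_i(p,g,q)=\sum_ap(a)\sum_\sigma P_{a,q}(\sigma)\big(g_i(a,\sigma)-g_i(a,\sigma)^2\big).
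$$

Regret with respect to comparator $i$ is paid for with that comparator's score. Since scores sum to at most zero, one account can rise only if another falls. When an account falls, the algorithm raises its exchange rate exponentially. A long fall would then certify a profit greater than $n$, which is impossible. So no account falls far, and hence none rises far.

**Algorithm 1: Exploration by exchange**

**Input:** $n$, budgets $B$ and $\delta\in(0,1]$.

Set $\lambda=\log(m(n+2)/\delta)$ and $\eta=1/(4\lambda)$. Set $W_i=1$ and $M_i=2$ for all $i$.

For $t=1,\dots,n$:

1. Find $p_t\in\Delta_K$ and a score $g$ such that for all $i$ and all $q\in\Delta_d$,
$$
r_i(p_t,q)\le B_i\Big(\frac1n+32m(1+W_i)D_i(p_t,g,q)\Big). \tag{5}
$$
2. Play $A_t\sim p_t$, observe $\sigma_t$ and set $g_{i,t}=g_i(A_t,\sigma_t)$.
3. For each $i$, multiply $W_i$ by $e^{-\eta g_{i,t}}$. If now $W_i\ge M_i$, then halve $W_i$ and double $M_i$.

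Choosing the sampling distribution and the estimator jointly, with the help of a minimax theorem, is the idea of exploration by optimisation (Lattimore and Szepesvári, 2020; Lattimore and György, 2021; Foster et al., 2022). The halving in Step 3 is a standard way to lock in the gains of a betting strategy (see Dawid et al., 2011). Here the locked gains cover the estimation errors made while the exchange rate was high.

**Theorem 4.** *Let $B\in\mathcal B$ with $\min_iB_i\ge1$. Then Step 1 is always feasible. Against any adversary, with probability at least $1-\delta$,*
$$
\mathrm{Reg}_i(t)\le\big(256m^2\lambda\log(n+9)-1\big)B_i\qquad\text{for all }i\text{ and all }t\le n.
$$

The regret never exceeds $n$, so taking $\delta=1/n$ gives $R^\pi\le c_2B$. The proof uses three lemmas. The first shares the information in one observation among all the comparators.

**Lemma 5.** *Let $P_1,\dots,P_m$ be signal distributions and $h=\max_{i,j}H^2(P_i,P_j)$. There are functions $g_1,\dots,g_m$ with values in $[-\frac14,\frac14]$ such that $\sum_kg_k\le0$ and*
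$$
\mathbb E_{P_k}[g_k-g_k^2]\ge\frac h{32m}\qquad\text{for every }k.
$$

*Proof.* Let $i\ne j$ attain the maximum. With $0/0=0$, put
$$
f=\frac{P_i-P_j}{P_i+P_j},\qquad T=\sum_\sigma\frac{(P_i(\sigma)-P_j(\sigma))^2}{P_i(\sigma)+P_j(\sigma)}.
$$
Then $|f|\le1$ and $2h\le T\le2$. Direct summation gives
$$
\mathbb E_{P_i}f=-\mathbb E_{P_j}f=T/2,\qquad\mathbb E_{P_i}f^2+\mathbb E_{P_j}f^2=T.
$$
Define
$$
g_i=\frac f8-\frac T{64},\qquad g_j=-\frac f8-\frac T{64},\qquad g_k=\frac T{32m}\quad(k\ne i,j).
$$
These functions have the required range and sum. For $k\in\{i,j\}$ we have $\mathbb E_{P_k}g_k=3T/64$ and
$$
\mathbb E_{P_k}g_k^2\le\frac T{64}-\frac{T^2}{512}+\frac{T^2}{4096}\le\frac T{64}.
$$
The difference is at least $T/32\ge h/16$. For the other indices, $g_k-g_k^2\ge g_k/2\ge h/(32m)$. ∎

**Lemma 6.** *If $B\in\mathcal B$, then (5) is feasible for every $W\in[0,\infty)^m$.*

*Proof.* Substitute $G_i(a,\sigma)=p(a)g_i(a,\sigma)$. The pairs $(p,G)$ form the compact convex set defined by $p\in\Delta_K$, $|G_i(a,\sigma)|\le p(a)/4$ and $\sum_iG_i\le0$. In these variables,
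$$
D_i=\sum_{a,\sigma}P_{a,q}(\sigma)\Big(G_i(a,\sigma)-\frac{G_i(a,\sigma)^2}{p(a)}\Big),
$$
which is continuous and concave. Let $F_i(p,G,q)$ be the left side of (5) minus the right side. It is convex in $(p,G)$ and affine in $q$.

A distribution over comparator-outcome pairs $(i,x)$ is specified by a marginal $w$ and conditional distributions $q^1,\dots,q^m$. The minimax theorem therefore gives
$$
\min_{p,G}\max_{i,x}F_i(p,G,x)=\max_{w,\mathbf q}\min_{p,G}\sum_iw_iF_i(p,G,q^i).
$$
Given $\mathbf q$, take $p$ from (2). For each action $a$, take $g(a,\cdot)$ from Lemma 5 applied to $P_{a,q^1},\dots,P_{a,q^m}$. Then $32mD_i(p,g,q^i)\ge I(p)\ge0$. Hence $F_i(p,G,q^i)\le0$ for every $i$, whatever the value of $W_i\ge0$. The displayed value is thus at most zero. ∎

The proof also shows that Step 1 is a convex feasibility problem whose size is polynomial in $m$ and the size of the game.

Let $W_{i,t}$ and $M_{i,t}$ be the values at the end of round $t$. Let $V_{i,t}=\sum_{s\le t}g_{i,s}$, and let $D_{i,t}$ be the value of $D_i(p_t,g,q_t)$ in round $t$.

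**Lemma 7.** *Always $e^{-\eta V_{i,t}}\le M_{i,t}^2$. Moreover, with probability at least $1-\delta$, for all $i$ and $t\le n$,*
$$
\sum_{s=1}^t(1+W_{i,s-1})D_{i,s}\le V_{i,t}+9\lambda-\lambda M_{i,t}.
$$

*Proof.* Fix $i$ and drop it from the notation. Since $\lambda\ge1$, we have $\eta\le1/4$. The multiplication in Step 3 increases $W$ by a factor less than two, so $W_t<M_t$ by induction. Halving $W$ and doubling $M$ preserves their product, so $W_tM_t=2e^{-\eta V_t}$. This proves the first claim.

Put $\xi_t=(1-e^{-\eta g_t})/\eta$, so that
$$
g_t-g_t^2/4\le\xi_t\le g_t.
$$
The multiplication in round $s$ subtracts $\eta W_{s-1}\xi_s$ from $W$. A halving subtracts at least $M_{s-1}/2=(M_s-M_{s-1})/2$. Since $W_0=1$, $M_0=2$ and $W_t\ge0$,
$$
\eta\sum_{s=1}^tW_{s-1}\xi_s\le2-M_t/2. \tag{6}
$$

Next apply the inequality $e^{-y}\le1-y+0.6y^2$, valid for $|y|\le1/2$, to $y=g_t-g_t^2/4$. Since $|y|\le\frac{17}{16}|g_t|$, it gives
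$$
e^{-\xi_t}\le1-g_t+g_t^2.
$$
Let $\mathbb E_t$ denote expectation given the past and $q_t$. For any $\alpha_t\in[0,1]$ determined by the past, convexity gives
$$
\mathbb E_te^{-\alpha_t\xi_t}\le1-\alpha_t+\alpha_t\mathbb E_te^{-\xi_t}\le1-\alpha_tD_t\le e^{-\alpha_tD_t}.
$$
Thus $\exp\big(\sum_{s\le t}\alpha_s(D_s-\xi_s)\big)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-\lambda}$,
$$
\sum_{s=1}^t\alpha_sD_s\le\sum_{s=1}^t\alpha_s\xi_s+\lambda\qquad\text{for all }t. \tag{7}
$$

Use (7) with $\alpha_s=1$, and with $\alpha_s=2^{-k}W_{s-1}\mathbf 1\{W_{s-1}\le2^k\}$ for $k=1,\dots,n+1$. A union bound over these choices and all comparators has total failure probability $\delta$.

The first choice gives $\sum_{s\le t}D_s\le V_t+\lambda$. For the others, select $k$ with $2^k=M_t$. Every indicator up to time $t$ then equals one, so (6) gives
$$
\sum_{s=1}^tW_{s-1}D_s\le4\lambda(2-M_t/2)+\lambda M_t=8\lambda-\lambda M_t.
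$$
Adding the two bounds completes the proof. ∎

*Proof of Theorem 4.* Feasibility is Lemma 6. On the event of Lemma 7, summing (5) gives
$$
\mathrm{Reg}_i(t)\le B_i\Big(1+32m\big(V_{i,t}+9\lambda-\lambda M_{i,t}\big)\Big). \tag{8}
$$
The left side is at least $-n$ and $B_i\ge1$. Therefore
$$
V_{i,t}+9\lambda-\lambda M_{i,t}\ge-\frac{n+1}{32m}\ge-\frac n2.
$$
Since $V_{i,t}\le n/4$ and $\lambda\ge1$, this implies $M_{i,t}\le n+9$. The first claim of Lemma 7 now gives
$$
V_{i,t}\ge-8\lambda\log(n+9)\qquad\text{for every }i.
$$
But $\sum_iV_{i,t}\le0$, and so
$$
V_{i,t}\le8(m-1)\lambda\log(n+9)\qquad\text{for every }i.
$$
Substituting this into (8), and using $M_{i,t}\ge2$ and $\log(n+9)>2$, proves the theorem. ∎

### On Approachability

The proofs of Theorems 3 and 4 use only that each $r_i$ is bilinear with values in $[-1,1]$. They therefore apply to any finite system of linear constraints on the cumulative payoff.

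In Blackwell approachability there is a vector payoff $z(a,x)$, and the learner wants the average $\bar z_t=\frac1t\sum_{s\le t}z(p_s,q_s)$ to stay close to a target set. For approachable polytopes under partial monitoring, Kwon and Perchet (2017) obtained the rate $n^{-1/3}$, which is optimal for the worst game. Lattimore (2022) asked whether his information-ratio methods, which give the exponent of each individual game, extend to this problem. The following corollary gives such a characterisation.

Write a nonempty polytope as $\mathcal T=\{z:\langle v_i,z\rangle\le b_i,\ i\le m\}$, scaled so that $r_i=\langle v_i,z(\cdot,\cdot)\rangle-b_i$ takes values in $[-1,1]$. Define
$$
\gamma_n=\sup_{\mathbf q}\ \min_p\ \max_i\ \frac{\max\{r_i(p,q^i),0\}}{1/n+I_{\mathbf q}(p)}.
$$

**Corollary 8.** *For $n\ge2$, with constants that also depend on $\mathcal T$,*
$$
c\gamma_n\le\inf_\pi\sup_{\text{adversary}}\mathbb E\max_{1\le t\le n}t\cdot\mathrm{dist}(\bar z_t,\mathcal T)\le C(1+\gamma_n)\log^2n.
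$$

*Proof.* By Hoffman's bound (Hoffman, 1952), the distance to a nonempty polyhedron is within constant factors of the largest violation of its defining inequalities. Also $(\gamma,\dots,\gamma)\in\mathcal B$ exactly when $\gamma\ge\gamma_n$. Apply Theorems 3 and 4. ∎

### A Note on Constants

I have not optimised the powers of $m$, but some power is unavoidable for the set (2). Consider a Bernoulli bandit with all $K$ arms as comparators. Given $\mathbf q$, play the arm $a$ that minimises $L(a,q^a)$. By (3),
$$
r_i(a,q^i)\le L(a,q^i)-L(a,q^a)\le\sqrt{2I(a)}\le\sqrt n\,\big(1/n+I(a)\big).
$$
So $(\sqrt n,\dots,\sqrt n)\in\mathcal B$, whereas the minimax regret has order $\sqrt{nK}$. In particular, the main theorem does not recover the sharp dependence on $K$ that Lattimore (2015) obtained for bandits.

## 6 Discussion

The price of favouritism in a partial monitoring game is decided by a one-round problem with one environment for each comparator. Up to the factors in the main theorem, an adaptive adversary can do no more than choose one of these environments and keep to it. In regular games the answer is pairwise, and the experts and bandit laws are two of only three possibilities. Cells that touch on the boundary of the simplex produce infinitely many more, none of which is visible in the minimax classification.

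Several questions remain. A criterion with only logarithmic dependence on $m$ would cover large policy classes, and the note above shows that it would have to differ from (2). I do not know how much of the factor $\log^2n$ is needed. Finally, the frontier of $\bar R$ in irregular games is not determined here. The example in Section 3 shows that it can lie polynomially below that of $R$.

## References

G. Bartók, D. P. Foster, D. Pál, A. Rakhlin and Cs. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin and V. Vovk. Insuring against loss of evidence in game-theoretic probability. *Statistics and Probability Letters*, 2011.

E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

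D. J. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.

M. Hutter and J. Poland. Adaptive online prediction by following the perturbed leader. *JMLR*, 2005.

J. Kirschner, T. Lattimore and A. Krause. Linear partial monitoring for sequential decision making: algorithms, regret bounds and applications. *JMLR*, 2023.

W. M. Koolen. The Pareto regret frontier. *NIPS*, 2013.

J. Kwon and V. Perchet. Online learning and Blackwell approachability with partial monitoring: optimal convergence rates. *AISTATS*, 2017.

T. Lattimore. The Pareto regret frontier for bandits. *NIPS*, 2015.

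T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. *COLT*, 2022.

T. Lattimore and A. György. Mirror descent and the information ratio. *COLT*, 2021.

T. Lattimore and Cs. Szepesvári. Cleaning up the neighborhood: a full classification for adversarial partial monitoring. *ALT*, 2019a.

T. Lattimore and Cs. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019b.

T. Lattimore and Cs. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.

T. V. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

A. Müller, J. Schneider, S. Skoulakis, L. Viano and V. Cevher. Best of both worlds: regret minimization versus minimax play. *ICML*, 2025.

D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *NIPS*, 2014.

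Y. Wu, R. Shariff, T. Lattimore and Cs. Szepesvári. Conservative bandits. *ICML*, 2016.

## Appendix A: Proof of Theorem 1

The first step replaces the average of two comparators by a mixture that is no worse and explores more. It serves the same purpose as the water transfer operator of Lattimore and Szepesvári (2019b).

**Lemma 9.** *For all $i,j$, including $i=j$, there are $p_{ij}=p_{ji}\in\Delta_K$ and $\kappa_{ij}=\kappa_{ji}\ge0$ such that $p_{ij}$ is positive on $N_{ij}$ and*
$$
L(p_{ij},q)\le\frac{\ell_i(q)+\ell_j(q)}2-\kappa_{ij}\qquad\text{for all }q.
$$
*If $\mathcal C_i\cap\mathcal C_j$ is empty, then $\kappa_{ij}>0$.*

*Proof.* Consider the matrix game in which the row player pays $L(a,x)-(\ell_i(x)+\ell_j(x))/2$. Its value is at most zero, with equality exactly when the cells meet. If the value is negative, mix an optimal row strategy with a little of the uniform distribution.

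If the value is zero, then the optimal column strategies are exactly the points of $\mathcal C_i\cap\mathcal C_j$. Strict complementarity (Goldman and Tucker, 1956) says that some optimal row strategy gives positive weight to every row that is a best response to all optimal column strategies. These rows form $N_{ij}$. ∎

*Proof of Part 1.* I verify (4). Fix $\mathbf q$ and $w$, and put $b=\langle w,B\rangle\in[1,n]$. Note that $w_i\le\min\{1,b/B_i\}$. Let
$$
\gamma=\frac b{2n},\qquad p=(1-\gamma)\sum_{i,j}w_iw_jp_{ij}+\gamma\cdot\text{uniform},
$$
and define
$$
\Gamma_{ij}=(\ell_i-\ell_j)(q^j)-(\ell_i-\ell_j)(q^i).
$$
Since $\sum_{i,j}w_iw_j(\ell_i-\ell_j)(q^j)=\sum_{i<j}w_iw_j\Gamma_{ij}$, Lemma 9 gives
$$
\sum_jw_jr_j(p,q^j)\le\gamma+\sum_{i<j}w_iw_j\max\{\Gamma_{ij}-2\kappa_{ij},0\}. \tag{9}
$$
Write $I=I(p)$. If $\ell_i-\ell_j$ is estimable from $E$ and $p(a)\ge\rho$ on $E$, then (3) gives $\Gamma_{ij}\le C\sqrt{I/\rho}$. Consider a term of (9) with $w_iw_j>0$.

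- **Expert type.** Take $E=N_{ii}$ and $\rho=cw_i^2$. The term is at most $Cw_j\sqrt I\le Cb\sqrt I/B_j$.
- **Bandit type.** Take $E=N_{ij}$ and $\rho=cw_iw_j$. The term is at most $C\sqrt{w_iw_jI}\le Cb\sqrt{I/(B_iB_j)}$.
- **Costly type.** Take all actions and $\rho=\gamma/K$. Since $w_iw_j\le\sqrt{w_i}\,w_j\le b^{3/2}/(\sqrt{B_i}B_j)$, the term is at most $Cb\sqrt{nI}/(\sqrt{B_i}B_j)$.
- **Disjoint cells.** Take all actions and $\rho=cw_iw_j$. The term is at most $\sup_{s\ge0}(Cs\sqrt I-2\kappa_{ij}s^2)$, which is a constant multiple of $I\le bI$.

In the first three cases the assumed law bounds the term by $Cb\sqrt{I/n}\le Cb(1/n+I)$. So the right side of (9) is at most $Cb(1/n+I)$, which proves that $CB\in\mathcal B$. ∎

*Proof of Part 2.* The argument adapts the changes of measure of Lattimore (2015) and Bartók et al. (2014). It uses three environments, because the learner might outperform both comparators in one of them.

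Fix $i<j$ whose cells meet. Choose $z$ in the relative interior of $\mathcal C_i\cap\mathcal C_j$ and $z'$ in the relative interior of $\mathcal C_i$. By regularity $z$ has full support. For small $\varepsilon>0$ put $q^0=(1-\varepsilon)z+\varepsilon z'\in\mathcal C_i$.

Each $r_i(a,\cdot)$ is affine and nonnegative on $\mathcal C_i$. If it vanishes at a relative interior point of a convex subset, then it vanishes on that whole subset. Hence
$$
r_i(a,q^0)\ge c\varepsilon\ \text{ for }a\notin N_{ii},\qquad r_i(a,q^0)\ge c\ \text{ for }a\notin N_{ij}. \tag{10}
$$

Let $E$ be $\emptyset$, $N_{ii}$ or $N_{ij}$ according to whether the type is expert, bandit or costly. In each case $\ell_i-\ell_j$ is not estimable from $E$. For $E=\emptyset$ this holds because the difference vanishes at $z$ but not everywhere. By linear algebra there is a $v\in\mathbb R^d$ with
$$
\sum_xv(x)=0,\qquad P_{a,v}=0\ \text{ for }a\in E,\qquad(\ell_i-\ell_j)(v)=2.
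$$
For small $\varepsilon$, the vectors $q^\pm=q^0\pm\varepsilon v$ are distributions whose coordinates are bounded away from zero. Also $(\ell_i-\ell_j)(q^+)\ge\varepsilon$.

Let $Y=\sum_{t\le n}r_i(p_t,v)$, so that $|Y|\le Cn$. Since $r_i(\cdot,q^0)\ge0$,
$$
B_j\ge\mathbb E_{q^+}\mathrm{Reg}_j(n)\ge n\varepsilon+\varepsilon\mathbb E_{q^+}Y,\qquad B_i\ge\mathbb E_{q^-}\mathrm{Reg}_i(n)\ge-\varepsilon\mathbb E_{q^-}Y.
$$
Let $T$ be the expected number of plays outside $E$ under $q^0$. By the chain rule, the relative entropy between the laws of the history under $q^0$ and under either of $q^\pm$ is at most $C\varepsilon^2T$. Adding the two inequalities and using Pinsker's inequality gives
$$
2B_j\ge B_i+B_j\ge n\varepsilon\big(1-C\varepsilon\sqrt T\big).
$$
By (10) and $\bar R_i^\pi\le B_i$, the three types satisfy $T\le n$, $T\le CB_i/\varepsilon$ and $T\le CB_i$ respectively. Choose $\varepsilon$ to be $c/\sqrt n$, $c/B_i$ or $c/\sqrt{B_i}$, with $c$ small enough that the bracket is at least $1/2$. Then $B_j\ge n\varepsilon/4$, which is the required law. ∎

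## Appendix B: Proof of Theorem 2

The outcomes are $0,1,\dots,k$. For a distribution $q$ write
$$
y=q(k),\qquad s_0=1,\qquad s_j=q(j)\ \ (1\le j<k),\qquad s=s_1+\dots+s_{k-1}.
$$
The comparators are the actions $u_1$ and $u_2$ in the table below. Their cells meet only at the point mass on outcome $0$.

| Action | Three times its loss | Signal |
|---|---|---|
| $u_1$ | $2y$ | none |
| $u_2$ | $s$ | none |
| $e$ | $y$ | none |
| $f_0$ | $2y+s_0$ | the outcome |
| $f_j$, $1\le j<k$ | $2y+s_j$ | whether the outcome is $j+1$ |

*Proof of Part 1.* Let $B_2=n/B_1^k$, so that $B_1\le\sqrt n\le B_2$. Fix a tuple $(q,q')$ and use primes for the quantities belonging to $q'$. The factor of three is absorbed into $C$.

If $y'-s'\le B_2/n$, then $e$ satisfies (2). If $s\le2y$, then $u_2$ does. So assume
$$
y'>s',\qquad y'>B_1^{-k},\qquad s>2y.
$$

*Case 1: $y\ge y'/2$.* Either $y\le2y'/3$, or $s>4y'/3$ while $s'<y'$. In both situations (3) gives $I(f_0)\ge cy'$. Play $f_0$ with probability $y'/4$ and $e$ otherwise. The loss under $q$ is at most $y+y'/2\le2y$, so $r_1(p,q)\le0$. Also $I(p)\ge c(y')^2$, and therefore
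$$
r_2(p,q')\le2y'\le\sqrt n\big(1/n+(y')^2\big)\le CB_2\big(1/n+I(p)\big).
$$

*Case 2: $y<y'/2$.* Extend the sequence $s_0,\dots,s_{k-1}$ by setting $s_k=y'$. Since $s_0<B_1^ks_k$, some $j<k$ satisfies $s_j\le B_1s_{j+1}$. Take the largest such $j$.

If $j+1<k$, then maximality gives $s_{j+1}>B_1y'\ge2y'>2s'_{j+1}$. If $j+1=k$, then $s_{j+1}=y'>2y$. Either way, outcome $j+1$ has probability $s_{j+1}$ in one environment and at most half of that in the other. Hence $I(f_j)\ge cs_{j+1}\ge cy'$.

Play $f_j$. Then $r_1(f_j,q)=s_j\le CB_1I(f_j)$. For $j\ge1$ we have $r_2(f_j,q')\le2y'\le CI(f_j)$. For $j=0$ we have $r_2(f_0,q')\le3s_0\le CB_1I(f_0)$. Since $B_2\ge B_1\ge1$, condition (2) holds with budgets $CB$. ∎

*Proof of Part 2.* Let $\theta=1/(12B_1)$. Let $q$ have $s_j=\theta^j$ for $1\le j<k$ and $y=0$. Let $q'$ have $s'=0$ and $y'=\theta^k$. In both, the remaining mass is on outcome $0$. Comparator $u_1$ has zero loss under $q$, and $u_2$ has zero loss under $q'$.

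Let $T_j$ count the plays of $f_j$. The regret bound under $q$ gives
$$
\sum_j\theta^j\,\mathbb E_qT_j\le3B_1.
$$
The two signal distributions of $f_j$ are within $2\theta^{j+1}$ in total variation. So the runs under $q$ and $q'$ can be coupled to agree except with probability at most
$$
\sum_j2\theta^{j+1}\mathbb E_qT_j\le6\theta B_1=\frac12.
$$
Let $T$ count the plays of $u_2$. Each such play costs at least $\theta^k/3$ under $q$, and every other play costs at least $\theta^k/3$ under $q'$. Therefore
$$
\bar R_1^\pi+\bar R_2^\pi\ge\frac{\theta^k}3\big(\mathbb E_qT+\mathbb E_{q'}[n-T]\big)\ge\frac{n}{6(12B_1)^k}.
$$
Subtracting $\bar R_1^\pi\le B_1$ completes the proof. ∎
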